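# Submanifold density estimation by an exact change of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation can be applied to data on an unknown submanifold of Euclidean space by normalizing the kernel for the dimension of the submanifold. Ozakin and Gray proved that the resulting estimator converges at the Euclidean rate for that dimension. Their proof, like the later ones we know, approximates the submanifold by a flat space and bounds the errors this creates. We give a proof with no such approximation. One application of the Gram–Schmidt process produces coordinates in which the estimator is exactly an ordinary kernel density estimator, and a single Taylor expansion then gives the theorem. The argument uses no geodesics, no comparison of distances and no continuity of the kernel.

## 1 Introduction: Density estimation and intrinsic dimension

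Kernel density estimation (KDE) [4, 10] estimates a density at a point by a weighted count of the nearby observations. Given a sample $\mathbf x_1,\dots,\mathbf x_m$ from a density $\rho$ on $\mathbb R^n$, a *kernel* $K$ and a *bandwidth* $h$, the estimate of $\rho(\mathbf 0)$ is

$$\frac1m\sum_{j=1}^m\frac1{h^n}K\left(\frac{\|\mathbf x_j\|}{h}\right).\tag{1}$$

For twice differentiable $\rho$, its mean squared error (MSE) is $O(h^4+1/(mh^n))$, which becomes $O(m^{-4/(n+4)})$ when the two terms are balanced. This rate is slow in high dimensions. Data with many features often have few degrees of freedom, however, and one would like only the latter to enter the rate. Ozakin and Gray [9] showed that this is what happens for data on a submanifold.

**Submanifolds.** Throughout, $M$ is a smooth, embedded, $n$-dimensional submanifold of $\mathbb R^N$ without boundary. We need only the definitions. Each $p\in M$ has a *parametrization*: a diffeomorphism $\varphi$ from a ball around $\mathbf 0\in\mathbb R^n$ onto an open subset of $M$, with $\varphi(\mathbf 0)=p$. The $N\times n$ matrix $D\varphi$ has rank $n$. Since $M$ is embedded, the image of $\varphi$ contains every point of $M$ that is close enough to $p$ in $\mathbb R^N$. The Riemannian volume measure is $dV=\sqrt{\det(D\varphi^{T}D\varphi)}\,d^n\mathbf y$.

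**Previous work.** Pelletier [11] treats a known manifold, with a kernel that depends on geodesic distance. Normal coordinates suit that estimator, because they turn the geodesic distance from $p$ into the norm of the coordinate vector. The estimator of [9] uses the distance in $\mathbb R^N$ instead, but it is still analyzed there in normal coordinates. This takes three lemmas comparing the two distances, followed by bounds on four error terms.

Related expansions of kernel integrals, based on the exponential map or on projection to the tangent space, appear in [5, 6] and more recently in [1, 2, 3]. Wu and Wu [13] obtain uniform rates for Hölder continuous densities with kernels that are only Riemann integrable. The shortest earlier derivation of the rate that we know is Kendrick's [7, Theorem 1.2 and Lemma 4.1]. It writes $M$ as a graph over its tangent space and expands the density, the graph function, the Jacobian and the kernel, which is assumed twice differentiable.

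**This paper.** We use coordinates that turn the *ambient* distance from $p$ into the norm of the coordinate vector. Their existence is classical: it is the Morse lemma [8, Lemma 2.2] for the function $\|q-p\|^2$ on $M$ at its minimum. We do not invoke that lemma, but prove the case we need in a few lines, adapting the usual proof with Gram–Schmidt in place of completing squares. The use of Morse coordinates to simplify an integral is borrowed from Laplace's method (see, e.g., [12]), and our final bias and variance computation is the standard Euclidean one. The contribution is the resulting proof of the theorem of [9], which we have not seen elsewhere.

## 2 The estimator and its convergence rate

**Motivation.** The estimator at $p$ sees a data point $q$ only through the number $u_p(q)=\|q-p\|$. Suppose the points near $p$ have coordinates $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|=u_p(q)$. For small bandwidths the estimator is then the flat estimator (1), applied to the coordinates of the data. It remains only to check that the density of these coordinates has the right value at the origin and is twice differentiable there.

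**Statement of the theorem.** Let $q_1,\dots,q_m$ be independent points of $M$ with probability density $f$ with respect to $V$. For a bandwidth $h_m>0$, the estimator of [9] is

$$\hat f_m(p)=\frac1m\sum_{j=1}^m\frac1{h_m^n}K\left(\frac{u_p(q_j)}{h_m}\right).\tag{2}$$

**Theorem 2.1.** *Suppose $f$ is twice differentiable[^1] at $p\in M$. Let $K:[0,\infty)\to\mathbb R$ be a bounded Borel function that is zero on $[1,\infty)$, with $\int_{\mathbb R^n}K(\|\mathbf z\|)\,d^n\mathbf z=1$. There are positive constants $h_0,C_b,C_V$, independent of $m$ and $h_m$, such that whenever $h_m\le h_0$,*

$$\mathrm{MSE}\big[\hat f_m(p)\big]=\mathrm E\Big[\big(\hat f_m(p)-f(p)\big)^2\Big]<C_bh_m^4+\frac{C_V}{mh_m^n}.\tag{3}$$

*In particular, if $h_m\to0$ and $mh_m^n\to\infty$, then (3) holds for all $m$ beyond some $m_*$, and the MSE tends to zero. For $h_m$ proportional to $m^{-1/(n+4)}$, the MSE is $O(m^{-4/(n+4)})$.*

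This contains Theorem 2.1 of [9]. That theorem also assumes that $M$ is complete with positive injectivity radius, and that $K$ is non-negative, continuous, and has a bounded derivative on $[0,1)$. We will not need these assumptions.

## 3 Preliminary results

The next theorem identifies a kernel average on $M$ with one on $\mathbb R^n$, with no error term. We write $B_r$ for the open ball of radius $r$ around $\mathbf 0\in\mathbb R^n$.

**Theorem 3.1.** *Let $f$ and $p$ be as in Theorem 2.1. There exist $r>0$ and a function $\rho:B_r\to[0,\infty)$, twice differentiable at $\mathbf 0$ and with $\rho(\mathbf 0)=f(p)$, such that*

$$\frac1{h^n}\int_M G\left(\frac{u_p(q)}h\right)f(q)\,dV(q)=\int_{B_1}G(\|\mathbf z\|)\,\rho(h\mathbf z)\,d^n\mathbf z\tag{4}$$

*for all $0<h\le r$ and every bounded Borel function $G$ that is zero on $[1,\infty)$.*

We first construct the coordinates.

**Lemma 3.1.** *For some $r>0$, the set $\{q\in M:u_p(q)<r\}$ has a parametrization $\psi$, defined on $B_r$, such that*

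$$\|\psi(\mathbf x)-p\|=\|\mathbf x\|.\tag{5}$$

*Proof.* Take any parametrization $\varphi$ with $\varphi(\mathbf 0)=p$. By the fundamental theorem of calculus,

$$\varphi(\mathbf y)-p=A(\mathbf y)\,\mathbf y,\qquad A(\mathbf y)=\int_0^1D\varphi(t\mathbf y)\,dt.$$

The columns of $A(\mathbf y)$ are linearly independent at $\mathbf y=\mathbf 0$, hence also nearby. There, Gram–Schmidt gives $A(\mathbf y)=Q(\mathbf y)R(\mathbf y)$, where $Q$ has orthonormal columns, $R$ is an invertible $n\times n$ matrix, and both are smooth in $\mathbf y$.[^2] Put $\chi(\mathbf y)=R(\mathbf y)\,\mathbf y$. Then

$$\|\varphi(\mathbf y)-p\|=\|Q(\mathbf y)\chi(\mathbf y)\|=\|\chi(\mathbf y)\|.$$

Since $D\chi(\mathbf 0)=R(\mathbf 0)$ is invertible, the inverse function theorem shows that $\psi=\varphi\circ\chi^{-1}$ is a parametrization on a ball around $\mathbf 0$, and it satisfies (5). As $M$ is embedded, the image of $\psi$ contains $\{q\in M:u_p(q)<r\}$ for small $r$. By (5), this set is $\psi(B_r)$. $\square$

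**Proof of Theorem 3.1.** In the parametrization $\psi$ we have $dV=J\,d^n\mathbf x$, where $J=\sqrt{\det(D\psi^TD\psi)}$ is positive and smooth. Setting $\mathbf x=t\mathbf v$ in (5), dividing by $t$ and letting $t\downarrow0$ gives $\|D\psi(\mathbf 0)\mathbf v\|=\|\mathbf v\|$ for all $\mathbf v$, so $J(\mathbf 0)=1$. Hence $\rho=(f\circ\psi)J$ is twice differentiable at $\mathbf 0$, with $\rho(\mathbf 0)=f(p)$.

By Lemma 3.1, the left side of (4) equals $h^{-n}\int_{B_h}G(\|\mathbf x\|/h)\,\rho(\mathbf x)\,d^n\mathbf x$. Substituting $\mathbf x=h\mathbf z$ gives the right side. $\square$

## 4 Bias, variance and mean squared error

The rest is the usual computation in $\mathbb R^n$. By Taylor's theorem, there are $C>0$ and $h_0\in(0,r]$ such that on $B_{h_0}$,

$$\big|\rho(\mathbf x)-f(p)-\nabla\rho(\mathbf 0)\cdot\mathbf x\big|\le C\|\mathbf x\|^2\qquad\text{and}\qquad\rho(\mathbf x)\le C.\tag{6}$$

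Write $h=h_m\le h_0$, and let $\kappa_i=\int_{B_1}|K(\|\mathbf z\|)|^i\,d^n\mathbf z$ for $i=1,2$.

**Lemma 4.1.** $\big|\mathrm E[\hat f_m(p)]-f(p)\big|\le C\kappa_1h^2$.

*Proof.* The function $K(\|\mathbf z\|)$ has integral $1$, and the odd function $\mathbf zK(\|\mathbf z\|)$ has integral $\mathbf 0$. So (4) with $G=K$ gives

$$\mathrm E[\hat f_m(p)]-f(p)=\int_{B_1}K(\|\mathbf z\|)\,\big[\rho(h\mathbf z)-f(p)-\nabla\rho(\mathbf 0)\cdot h\mathbf z\big]\,d^n\mathbf z.$$

By (6), the bracket is at most $Ch^2$ in absolute value. $\square$

**Lemma 4.2.** $\mathrm{Var}[\hat f_m(p)]\le C\kappa_2/(mh^n)$.

*Proof.* By independence, then (4) with $G=K^2$, then (6),

$$\mathrm{Var}[\hat f_m(p)]\le\frac1{mh^{2n}}\,\mathrm E\left[K^2\left(\frac{u_p(q_1)}h\right)\right]=\frac1{mh^n}\int_{B_1}K^2(\|\mathbf z\|)\,\rho(h\mathbf z)\,d^n\mathbf z\le\frac{C\kappa_2}{mh^n}.\qquad\square$$

**Proof of Theorem 2.1.** Adding the squared bias to the variance gives (3) with $C_b=C^2\kappa_1^2+1$ and $C_V=C\kappa_2$. If $h_m\to0$, then $h_m\le h_0$ for all large $m$, and the remaining assertions follow from (3). $\square$

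## 5 An example and discussion

The proof is now complete, and it uses nothing from this section.

**The sphere.** For the unit sphere in $\mathbb R^{n+1}$ and $p=(\mathbf 0,1)$, one can take

$$\psi(\mathbf x)=\Big(\mathbf x\sqrt{1-\|\mathbf x\|^2/4},\ 1-\|\mathbf x\|^2/2\Big),\qquad J(\mathbf x)=\big(1-\|\mathbf x\|^2/4\big)^{(n-2)/2}.$$

For $n=2$ these are Lambert's equal-area coordinates, and (4) shows that the estimate of a uniform density is exactly unbiased for $h\le2$. For general $n$ the bias for a uniform density is

$$-\frac{n-2}{8}\,f(p)\,h^2\int_{B_1}\|\mathbf z\|^2K(\|\mathbf z\|)\,d^n\mathbf z+O(h^4).$$

Curvature therefore does affect the bias. It does so only through $\rho$, so the proof never has to estimate it separately.

**Comparison with earlier proofs.** The table lists the steps needed to bound the bias. Lemma and equation numbers in the two middle columns refer to the cited papers.

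| Step | Normal coordinates [9] | Tangent graph [7] | Here |
|---|---|---|---|
| Bound the deviation from flat space | Lemma 3.1 | Expansion (10) | Replaced by the identity (5) |
| Bound the change in the kernel's support | Lemmas 3.2, 3.3 and term (20) | Part of the next step | Not needed |
| Bound the change in the kernel's values | Term (18), using bounded $K'$ | Expansion (11), using two derivatives | Not needed |
| Expand the volume element | Term (17) | Expansion of the determinant | Only smoothness and $J(\mathbf 0)=1$ are used |
| Expand the density | Term (19) | Expansion (9) | Expansion (6) |

In both normal and graph coordinates, the norm of the coordinate vector generally differs from $u_p$, and the effect of this difference on the kernel integral has to be bounded. Lemma 3.1 removes the difference. The one expansion that remains is already needed when $M$ is a linear subspace.

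## 6 Conclusion and future work

At a fixed point and for small bandwidths, the submanifold estimator of Ozakin and Gray is an ordinary $n$-dimensional KDE in suitable coordinates. Their theorem thus follows from the Euclidean computation, for every bounded Borel kernel with the stated support and normalization. The reduction relies on the kernel being radial and on $p$ being an interior point. It would be interesting to see whether the same coordinates also shorten the analysis near a boundary [3], where the domain of integration is no longer a full ball.

## Footnotes

[^1]: That is, $f\circ\varphi$ is twice differentiable at $\mathbf 0$ for one, and hence every, parametrization with $\varphi(\mathbf 0)=p$. We use only the consequence that $f(\varphi(\mathbf y))$ is an affine function of $\mathbf y$ up to $O(\|\mathbf y\|^2)$, which is also what [9] uses in its equation (21). This property is preserved by smooth changes of coordinates and by multiplication by smooth functions.

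[^2]: On linearly independent vectors, Gram–Schmidt involves only sums, products, and square roots and reciprocals of positive numbers.
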